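# Convex-Strongly-Concave Saddle Point Problems without the Cross-Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex-strongly-concave saddle point problems (SPPs) whose coupling function is regular in each variable separately, while its cross-Lipschitz constant $L_{xy}$ may be very large or infinite. Existing accelerated rates all depend on this constant. We determine what replaces it. If the coupling is Lipschitz in the primal variable and smooth in the dual variable, the optimal number of gradient and proximal calls is $\Theta(\epsilon^{-2/3})$. If it is also smooth in the primal variable, the optimal number is $\Theta(\epsilon^{-1/2}\log\frac1\epsilon)$. One single-loop primal-dual method attains both bounds without knowing which case it faces, and a two-loop method attains the second with gradients alone. The lower bounds hold for all deterministic methods, on Euclidean balls, with exact proximal steps allowed in either variable. For small $\epsilon$, the bounds match in every problem parameter up to absolute constants.

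## 1. Introduction

Saddle point problems (SPPs) provide a common form for constrained, robust and adversarial optimization. This paper concerns the SPP

$$\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=f(x)+\phi(x,y)-g(y),\tag{1}$$

with a smooth convex primal function $f$, a $\mu_g$-strongly convex dual function $g$, and a convex-concave coupling function $\phi$.

The coupling is usually described by three constants. Two of them, $L_{xx}$ and $L_{yy}$, measure smoothness in one variable while the other is frozen. The third, $L_{xy}$, is the Lipschitz constant of $\nabla_y\phi$ in $x$. For bilinear couplings only $L_{xy}$ is nonzero, and its optimal contribution to the gap after $K$ iterations is of order $L_{xy}^2D_X^2/(\mu_gK^2)$, where $D_X$ is the diameter of $X$ (Chambolle & Pock, 2011; Ouyang & Xu, 2021).

For nonlinear couplings, Khalafi & Boob (2023) introduced the accelerated linearized primal-dual (ALPD) method, whose rate has an additional term $L_{xx}/K$. Their Inexact ALPD method takes a proximal step on $\phi(\cdot,y)$, and this removes $L_{xx}$ from the outer loop altogether. The constant $L_{xy}$ remains in its step-sizes and in its error bound.

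We ask whether $L_{xy}$ can be removed as well. *How fast can (1) be solved if the coupling is only known to be regular in each variable separately?* Ascent on the dual function with exact primal responses gives the unaccelerated rate $\mathcal O(1/K)$, and we know of no sharper result for this setting. Our answer is as follows; see also Table 1.

1. Let $\phi$ be $M$-Lipschitz in $x$. Over $K$ iterations, the role of $L_{xy}$ is taken by the *effective cross constant*
$$\Lambda_K=\min\Big\{L_{xy},\ \sqrt{L_{xx}L_{yy}}\,\log\Big(1+\sqrt{\tfrac{M\sqrt K}{L_{xx}D_X}}\Big)\Big\}.$$
It stays finite when $L_{xy}$ and $L_{xx}$ tend to infinity.

2. We give a single-loop method with rate $\mathcal O\big((L_f+\Lambda_K^2/\mu_g)D_X^2/K^2\big)$, apart from an initialization term that can be made negligible (Theorem 4.2). It linearizes $f$, takes proximal steps on $\phi(\cdot,y)$, and needs none of $M$, $L_{xx}$, $L_{xy}$.

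3. For $L_{xx}<\infty$, we obtain the rate $\mathcal O(\log^2K/K^2)$ using only gradients of $\phi$ (Theorem 5.2).

4. We prove that the term $\Lambda_K^2D_X^2/(\mu_gK^2)$ is unavoidable (Theorem 6.1). Thus the exponent $2/3$ and the logarithm in Table 1 belong to the problem class. In particular, once $L_{xy}$ is dropped, exact proximal steps no longer remove $L_{xx}$ from the complexity.

**Table 1.** Calls needed for an $\epsilon$ error in the gap. All rows assume $L_{yy}<\infty$.

| | Step on $\phi(\cdot,y)$ | Needs $L_{xx}$ | Needs $L_{xy}$ | Complexity |
|---|---|---|---|---|
| Thekumparampil et al. (2019) | gradient | Yes | Yes | $\tilde{\mathcal O}(\epsilon^{-1/2})$ |
| Boţ et al. (2021) | proximal | No | Yes | $\mathcal O(\epsilon^{-1/2})$ |
| Inexact ALPD, outer loop | proximal | No | Yes | $\mathcal O(\epsilon^{-1/2})$ |
| Algorithm 1, Theorem 6.1 | proximal | No | No | $\Theta\big((\frac{ML_{yy}D_X}{\mu_g\epsilon})^{2/3}\big)$ |
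| Algorithms 1 and 2, Theorem 6.1 | either | Yes | No | $\Theta\big(D_X\sqrt{\frac{L_{xx}L_{yy}}{\mu_g\epsilon}}\log\frac1\epsilon\big)$ |

### 1.1 Related works

**Proximal steps on the coupling:** The closest algorithms are Inexact ALPD and the OGAProx method of Boţ et al. (2021). The latter allows a coupling that is nonsmooth in $x$, but requires $\nabla_y\phi$ to be Lipschitz in $x$. Luo et al. (2026) bound the number of communication rounds in convex-concave SPPs using $L_{xy}$ as the only smoothness constant. We study the complementary situation, where $L_{xy}$ is the constant that is missing.

**Nonlinear coupling:** Accelerated methods under joint smoothness appear in Thekumparampil et al. (2019), Hamedani & Aybat (2021) and Lan & Li (2023). Podlipnova et al. (2026) determine the optimal dependence on all three constants for strongly convex-strongly concave problems. Their bound grows linearly with large $L_{xy}$.

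**Lower bounds:** The instances of Ouyang & Xu (2021) are bilinear. We use the same type of chain, together with the resisting oracle of Nemirovski & Yudin (1983). Our new step turns a bilinear chain of large norm into a convex-concave function with small separate constants, in a way that proximal calls cannot exploit.

**Weak smoothness:** It is classical that separate smoothness gives slightly weaker joint smoothness. Lemma 3.1 is a dimension-free form of this fact, based on arguments of Landau (1913), Marchaud (1927) and Zygmund (1945). Treating weak smoothness as smoothness with an additive error follows Devolder et al. (2014) and Nesterov (2015).

## 2. Notation and Definitions

Norms are Euclidean, $\log$ is the natural logarithm, and $[a]_+=\max\{a,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $z=(x,y)$ and $Z=X\times Y$.

**Problem setting.** The sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are compact and convex, with diameters at most $D_X$ and $D_Y$. The function $f$ is convex and $L_f$-smooth on $\mathbb R^n$. The function $g$ is continuous and $\mu_g$-strongly convex on $Y$, with $\mu_g>0$. The coupling $\phi:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is convex-concave on $Z$.

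**Definition 2.1.** The gap of $\bar z\in Z$ is $\mathrm{Gap}(\bar z)=\max_{z\in Z}\{\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\}$. A point with gap at most $\epsilon$ is an $\epsilon$-solution.

**Assumption 2.2.** There are $M,L_{yy}\in(0,\infty)$ and $L_{xx},L_{xy}\in(0,\infty]$ such that, for all $x\in\mathbb R^n$ and $y\in\mathbb R^m$:

- (i) $\phi(\cdot,y)$ is $M$-Lipschitz and $\phi(x,\cdot)$ is $L_{yy}$-smooth;
- (ii) $\phi(\cdot,y)$ is $L_{xx}$-smooth;
- (iii) $\nabla_y\phi(\cdot,y)$ is $L_{xy}$-Lipschitz.

An infinite constant means that the corresponding condition is dropped.

Some normalization such as $M$ is necessary, because adding a bilinear term changes neither $L_{xx}$ nor $L_{yy}$. If the conditions hold only near $Z$, multiplying $\phi$ by smooth cutoffs makes them global, with different constants. We set $\kappa=\max\{1,L_{yy}/\mu_g\}$.

**Definition 2.3.** A method knows $X$, $Y$, $g$ and the constants. In one *call* it submits $(x,y)\in\mathbb R^n\times\mathbb R^m$ and $\tau\ge0$, and receives its choice of:

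- (O1) $\nabla f(x)$, $\phi(x,y)$, $\nabla_y\phi(x,y)$, and $\nabla_x\phi(x,y)$ if it exists;
- (O2) the least-norm minimizer over $X$ of $\phi(\cdot,y)+\langle x,\cdot\rangle+\frac\tau2\|\cdot\|^2$, for $y\in Y$;
- (O3) the least-norm maximizer over $Y$ of $\phi(x,\cdot)+\langle y,\cdot\rangle-\frac\tau2\|\cdot\|^2$, for $x\in X$.

Calls (O2) and (O3) cover proximal steps of any length, as well as best responses.

## 3. Technical overview - The effective cross constant

Condition (iii) does not follow from separate smoothness. For example, $xy\log(x^2+y^2)+2x^2-2y^2$ is convex-concave on $\mathbb R^2$ with $L_{xx},L_{yy}\le7$, but its mixed derivative is unbounded near the origin. We therefore work with the *cross modulus*

$$\psi(s)=\sup\{\|\nabla_y\phi(x,y)-\nabla_y\phi(x',y)\|:\ \|x-x'\|\le s,\ y\in\mathbb R^m\}.$$

Cutting a segment into pieces of length at most $s$ gives

$$\psi(a)\le(1+a/s)\,\psi(s)\qquad(a\ge0,\ s>0).\tag{2}$$

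Define the nonincreasing function

$$\Lambda(s)=\min\Big\{L_{xy},\ \sqrt{L_{xx}L_{yy}}\,\log\Big(1+\sqrt{\tfrac{M}{L_{xx}s}}\Big)\Big\},\qquad\Lambda_K=\Lambda\big(D_X/\sqrt K\big).$$

For $L_{xx}=\infty$, the second entry is understood as its limit $\sqrt{ML_{yy}/s}$. The next lemma is proved in Appendix A.

**Lemma 3.1.** *Under Assumption 2.2, $\psi(s)\le10\,s\,\Lambda(s)$ for all $s>0$.*

Informally, the scale $D_X/\sqrt K$ arises as follows. A primal-dual method predicts the next dual gradient and pays for the squared prediction error. By (2), this error has a part proportional to the squared primal movement, which the proximal term absorbs at total cost $\psi(s)^2D_X^2/s^2$. The remainder totals $K\psi(s)^2$. The two costs balance at $s=D_X/\sqrt K$.

## 4. The Adaptive ALPD method for general $\phi$

Algorithm 1 retains the accelerated linearization of $f$ (Chen et al., 2014; Khalafi & Boob, 2023) and the proximal step of Inexact ALPD. Its dual update is an extragradient step (Korpelevich, 1976; Nemirovski, 2004). Its primal step-size is set by the accumulated error $S_t$, an idea taken from AdaHedge (de Rooij et al., 2014).

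Given $\rho_0\in(0,1]$, the weights are

$$\rho_t=\rho_{t-1}+\min\{1,\tfrac{\rho_{t-1}}{4\kappa}\},\qquad\gamma_t=\rho_t^2-\rho_{t-1}^2,\qquad W_t=\rho_t^2-\rho_0^2.\tag{3}$$

> **Algorithm 1** Adaptive ALPD method
>
> **Initialize** $\bar x_0=x_0\in X$, $y_0\in Y$, $S_0=0$. **For** $t=1,\dots,K$:
>
> 1. $\underline x_t\gets(W_{t-1}\bar x_{t-1}+\gamma_tx_{t-1})/W_t$, $\quad P_t\gets8L_f+S_{t-1}/D_X^2$, $\quad\hat v_t\gets\nabla_y\phi(x_{t-1},y_{t-1})$
> 2. $\hat y_t\gets\arg\min_{y\in Y}\gamma_t[g(y)-\langle\hat v_t,y\rangle]+\frac{\mu_g\rho_{t-1}^2}2\|y-y_{t-1}\|^2$
> 3. $x_t\gets\arg\min_{x\in X}\gamma_t[\langle\nabla f(\underline x_t),x\rangle+\phi(x,\hat y_t)]+\frac{P_t}2\|x-x_{t-1}\|^2$
> 4. $v_t\gets\nabla_y\phi(x_t,\hat y_t)$, $\quad y_t\gets\arg\min_{y\in Y}\gamma_t[g(y)-\langle v_t,y\rangle]+\frac{\mu_g\rho_{t-1}^2}2\|y-y_{t-1}\|^2$
> 5. $e_t\gets\frac{\gamma_t^2}{2\mu_g\rho_t^2}\|v_t-\hat v_t\|^2-\frac{\mu_g\rho_{t-1}^2}2\|\hat y_t-y_{t-1}\|^2$
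> 6. $S_t\gets S_{t-1}+\big[e_t-\frac{S_{t-1}}{2D_X^2}\|x_t-x_{t-1}\|^2\big]_+$
> 7. $\bar x_t\gets(W_{t-1}\bar x_{t-1}+\gamma_tx_t)/W_t$
>
> **Return** $\bar z_K=\big(\bar x_K,\ W_K^{-1}\sum_{t=1}^K\gamma_t\hat y_t\big)$.

An iteration costs four calls. The proofs for this section are in Appendix B. We first bound the gap by the accumulated error.

**Lemma 4.1.** *For every $K\ge1$,*
$$W_K\,\mathrm{Gap}(\bar z_K)\le4L_fD_X^2+\tfrac12\mu_g\rho_0^2D_Y^2+\tfrac32S_K.$$

Estimating $S_K$ then gives the rate.

**Theorem 4.2.** *Under Assumption 2.2, for every $K\ge2\lceil5\kappa\log(4\kappa/\rho_0)\rceil$,*
$$\mathrm{Gap}(\bar z_K)\le\frac{16L_fD_X^2+2\mu_g\rho_0^2D_Y^2}{K^2}+\frac{240\,\psi(D_X/\sqrt K)^2}{\mu_gK}.$$
*The last term is at most $24000\,\Lambda_K^2D_X^2/(\mu_gK^2)$.*

The term in $D_Y$ can be made negligible by decreasing $\rho_0$, at a logarithmic cost in iterations. For $L_{xy}<\infty$ we have $\Lambda_K\le L_{xy}$, so the usual accelerated rate is retained.

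### 4.1 Convergence rates when $L_{xy}=\infty$

**Case 1: Nonsmooth coupling with $L_{xx}=\infty$.** Here $\Lambda_K^2=ML_{yy}\sqrt K/D_X$, and the coupling term is $\mathcal O\big(ML_{yy}D_X/(\mu_gK^{3/2})\big)$.

**Case 2: Separately smooth coupling.** Here $\Lambda_K\sim\frac14\sqrt{L_{xx}L_{yy}}\log K$. For large $K$ the coupling term is $\mathcal O\big(L_{xx}L_{yy}D_X^2\log^2K/(\mu_gK^2)\big)$, which does not involve $M$.

## 5. The inexact proximal method for smooth $\phi$

In this section $L_{xx}<\infty$ and only (O1) is used. Since the answer in Case 2 turns on one logarithm, the inner loop must not add another. We use an accelerated proximal point method (Güler, 1992) with an extragradient inner loop of fixed length, following the catalyst scheme of Lan & Li (2023). Our analysis allows an operator that is not Lipschitz.

For a budget of $K$ calls, set

$$\sigma=\frac{D_X}{K^{3/2}},\qquad\bar\Lambda=10\Lambda(\sigma)=10\Lambda_{K^3},\qquad\beta=\frac{L_f+L_{xx}}\kappa+\frac{\bar\Lambda^2}{\mu_g\kappa^2},\qquad\eta=\frac1{4\kappa}.$$

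The loop lengths are

$$k_t=k:=\lceil16\kappa\rceil\ \ (t\ge2),\qquad k_1=k+\Big\lceil5\kappa\log\Big(1+\frac{\kappa\mu_gD_Y^2}{L_{xx}D_X^2}\Big)\Big\rceil,\qquad N=\Big\lfloor\frac K{4k}\Big\rfloor.$$

Let $\alpha_1=1$, and let $\alpha_t\in(0,1)$ solve $(1-\alpha_t)/\alpha_t^2=1/\alpha_{t-1}^2$. Write $\|z\|_\circ^2=\beta\|x\|^2+\mu_g\|y\|^2$ and $F(z)=(\nabla f(x)+\nabla_x\phi(z),-\nabla_y\phi(z))$.

> **Algorithm 2** Inexact proximal method
>
> **Initialize** $\tilde x_0=\check x_0\in X$, $y_0\in Y$. **For** $t=1,\dots,N$:
>
> 1. $\hat x_t\gets(1-\alpha_t)\tilde x_{t-1}+\alpha_t\check x_{t-1}$, $\quad z^0\gets(\hat x_t,y_{t-1})$, $\quad R_t(z):=\frac\beta2\|x-\hat x_t\|^2+g(y)$
> 2. **For** $i=1,\dots,k_t$:
>    - $\hat z^i\gets\arg\min_{z\in Z}\eta[\langle F(z^{i-1}),z\rangle+R_t(z)]+\frac12\|z-z^{i-1}\|_\circ^2$
>    - $z^i\gets\arg\min_{z\in Z}\eta[\langle F(\hat z^i),z\rangle+R_t(z)]+\frac12\|z-z^{i-1}\|_\circ^2$
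> 3. $(x_t,y_t)\gets z^{k_t}$, $\quad(\tilde x_t,\tilde y_t)\gets\sum_i(1+\eta)^i\hat z^i\big/\sum_i(1+\eta)^i$
> 4. $\check x_t\gets\check x_{t-1}+(x_t-\hat x_t)/\alpha_t$
>
> **Return** $\bar z=\big(\tilde x_N,\ \alpha_N^2\sum_{t=1}^N\tilde y_t/\alpha_t\big)$.

### 5.1 Complexity analysis of the inexact proximal method

Both statements below are proved in Appendix C.

**Analysis of the inner loop.** Put $\theta_t=1/((1+\eta)^{k_t}-1)$ and $\delta=\kappa\beta\sigma^2$. The lack of a Lipschitz operator costs only the additive error $\delta$.

**Lemma 5.1.** *For all $z\in Z$ and $t\ge1$,*
$$\begin{aligned}\mathcal L(\tilde x_t,y)-\mathcal L(x,\tilde y_t)+\tfrac\beta2\|\tilde x_t-\hat x_t\|^2\le{}&\tfrac{(1+\theta_t)\beta}2\big[\|x-\hat x_t\|^2-\|x-x_t\|^2\big]\\&+\tfrac{\theta_t\mu_g}2\|y-y_{t-1}\|^2-\tfrac{(1+\theta_t)\mu_g}2\|y-y_t\|^2+\delta.\end{aligned}\tag{4}$$

**Analysis of the outer loop.** The dual warm start lets us combine these inequalities without increasing the inner accuracy over time.

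**Theorem 5.2.** *Let Assumption 2.2 hold with $L_{xx}<\infty$, and let $K\ge4k_1$. Algorithm 2 makes at most $K$ calls, all of type (O1). For an absolute constant $C$,*
$$\mathrm{Gap}(\bar z)\le C\Big(\kappa(L_f+L_{xx})+\frac{\Lambda_{K^3}^2}{\mu_g}\Big)\frac{D_X^2}{K^2}.$$

When $L_{xy}=\infty$, we have $\Lambda_{K^3}/\Lambda_K\to3$, so the leading term has the same order as in Theorem 4.2. The lower-order term in $L_f$ is worse by the factor $\kappa$.

## 6. Lower bounds for general $\phi$

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Fix any constants in Assumption 2.2, any $\mu_g,D_X,D_Y>0$, and an integer $K$ with*
$$K\ge\kappa^2\qquad\text{and}\qquad\Lambda_KD_X\le\mu_gD_YK.$$
*Let $X,Y\subset\mathbb R^{2K+2}$ be the centered balls of diameters $D_X,D_Y$, and let $f=0$, $g=\frac{\mu_g}2\|\cdot\|^2$. For every deterministic method making at most $K$ calls, there is a coupling that satisfies Assumption 2.2, is convex-concave on the whole space, and for which the output $\bar z\in Z$ obeys*
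$$\mathrm{Gap}(\bar z)\ge c\,\frac{\Lambda_K^2D_X^2}{\mu_gK^2}.$$

The proof, in Appendix D, starts from a bilinear chain $\langle v(x),y\rangle$. The residual $v(x)$ is small on a convex set $\mathcal C$ of monotone sequences, and this set is preserved by zeroing the last coordinates. We cut the coupling off according to the distance from $\mathcal C$. A proximal step then gains nothing by moving in undiscovered directions. The next lemma supplies a cutoff that keeps convexity and concavity.

Let $\omega(t)=1/t$ for $t\ge1$, and $\omega(t)=0$ for $t<1$.

**Lemma 6.2.** *There are a function $H:\mathbb R\times[0,\infty)^2\to\mathbb R$ and an absolute constant $c_0\ge1$ with the following properties.*

*(a) $H(p,d,r)$ is nondecreasing in $d$. Moreover $H(0,0,r)\le0$ for all $r$, and $H(p,d,r)\ge p$ for $r\le1$.*

*(b) Let $\mathcal C\subset\mathbb R^n$ be nonempty, closed and convex, and let $d(x)=\mathrm{dist}(x,\mathcal C)$. Let $v:\mathbb R^n\to\mathbb R^m$ be affine and $1$-Lipschitz, with $\|v\|\le1$ on $\mathcal C$. Then*
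$$h(x,y)=H\big(\langle v(x),y\rangle,\,d(x),\,\|y\|\big)$$
*is convex-concave and has a locally Lipschitz gradient. Both $h$ and $\nabla_yh$ are $c_0$-Lipschitz in $x$. For each value of the frozen variable, almost everywhere,*
$$\|\nabla_{xx}^2h\|\le c_0\,\omega(d(x)),\qquad\|\nabla_{yy}^2h\|\le c_0\big[\omega(d(x))+\omega(\|y\|)\big].$$

The Hessian bounds are summable over dyadic rescalings, while the bilinear coefficients of the rescaled copies add up. This produces the logarithm. Combining the three theorems answers our question.

**Corollary 6.3.** *Let $L_{xy}=\infty$ and fix the other constants. For all sufficiently small $\epsilon$, the number of calls that deterministic methods need for an $\epsilon$-solution, in the worst case over instances and dimensions, is within absolute constant factors of*
$$\Big(\frac{ML_{yy}D_X}{\mu_g\epsilon}\Big)^{2/3}\quad\text{if }L_{xx}=\infty,\qquad\qquad D_X\sqrt{\frac{L_{xx}L_{yy}}{\mu_g\epsilon}}\,\log\frac1\epsilon\quad\text{if }L_{xx}<\infty.$$
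*The second statement also holds when only (O1) is available.*

## 7. Conclusion

We determined the cost of dropping the cross-Lipschitz condition in convex-strongly-concave SPPs. The complexity $\epsilon^{-1/2}$ gains exactly one logarithm for separately smooth couplings, and becomes $\epsilon^{-2/3}$ for couplings that are only Lipschitz in the primal variable. A single adaptive method is optimal in both cases. Our lower bound does not cover randomized methods or the initial range $K<\kappa^2$, and we have not treated $\mu_g=0$.

# Appendix

## A. Proof of Lemma 3.1

Suppose $u:\mathbb R^m\to\mathbb R$ is $A$-smooth and $|u|\le B$. For a unit vector $e$ and $t>0$,
$$2B\ge u(y+te)-u(y-te)\ge2t\langle\nabla u(y),e\rangle-At^2.$$
Optimizing over $t$ and $e$ gives Landau's inequality $\|\nabla u\|\le\sqrt{2AB}$.

Let $\|h\|\le s$. Applying the inequality to $\phi(x+h,\cdot)-\phi(x,\cdot)$, with $A=2L_{yy}$ and $B=Ms$, gives
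$$\psi(s)\le2\sqrt{ML_{yy}s}.\tag{5}$$
Also $\psi(s)\le L_{xy}s$. This settles the case $L_{xx}=\infty$.

Now let $\ell=\sqrt{L_{xx}L_{yy}}<\infty$ and $q=\sqrt{M/(L_{xx}s)}$. For $u=\phi(x+2h,\cdot)-2\phi(x+h,\cdot)+\phi(x,\cdot)$ we may take $A=4L_{yy}$ and $B=L_{xx}s^2$, so $\|\nabla u\|\le\sqrt8\,\ell s$. The identity
$$2[\nabla_y\phi(x+h,y)-\nabla_y\phi(x,y)]=[\nabla_y\phi(x+2h,y)-\nabla_y\phi(x,y)]-\nabla u(y)$$
yields $\frac{\psi(s)}s\le\frac{\psi(2s)}{2s}+\sqrt2\,\ell$. Iterating $J$ times and using (5) at the scale $2^Js$, we get
$$\psi(s)/s\le\ell\,\big(2q\,2^{-J/2}+\sqrt2\,J\big).$$
For $q\le1$, take $J=0$ and use $2q\le3\log(1+q)$. For $q>1$, take $J=\lceil2\log_2q\rceil$. The bracket is then at most $(2+3\sqrt2)\log_2(1+q)\le10\log(1+q)$. ∎

## B. General Analysis of Algorithm 1 (Adaptive ALPD)

We begin with a standard extragradient estimate that serves both algorithms.

**Lemma B.1.** *Let $\|\cdot\|$ be any inner-product norm, with dual norm $\|\cdot\|_*$. Let $R$ be continuous and $\nu$-strongly convex on a compact convex set, let $\tau>0$, and let $z_0$ be any point. Let $\hat z$ and $z_1$ minimize $\langle\hat v,\cdot\rangle+R+\frac\tau2\|\cdot-z_0\|^2$ and $\langle v,\cdot\rangle+R+\frac\tau2\|\cdot-z_0\|^2$ over this set, respectively. Then, for every feasible $z$,*
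$$\langle v,\hat z-z\rangle+R(\hat z)-R(z)\le\tfrac\tau2\|z-z_0\|^2-\tfrac{\tau+\nu}2\|z-z_1\|^2-\tfrac\tau2\|\hat z-z_0\|^2+\tfrac{\|v-\hat v\|_*^2}{2(\tau+\nu)}.$$

*Proof.* Both objectives are $(\tau+\nu)$-strongly convex, so
$$\begin{aligned}\langle v,z_1-z\rangle+R(z_1)-R(z)&\le\tfrac\tau2\big[\|z-z_0\|^2-\|z_1-z_0\|^2\big]-\tfrac{\tau+\nu}2\|z-z_1\|^2,\\\langle\hat v,\hat z-z_1\rangle+R(\hat z)-R(z_1)&\le\tfrac\tau2\big[\|z_1-z_0\|^2-\|\hat z-z_0\|^2\big]-\tfrac{\tau+\nu}2\|z_1-\hat z\|^2.\end{aligned}$$
Add these to $\langle v-\hat v,\hat z-z_1\rangle\le\frac{\|v-\hat v\|_*^2}{2(\tau+\nu)}+\frac{\tau+\nu}2\|\hat z-z_1\|^2$. ∎

Since $\gamma_t\le2\rho_t(\rho_t-\rho_{t-1})$, the weights (3) satisfy
$$\gamma_t/\rho_t\le\min\{2,\ \rho_{t-1}/(2\kappa)\},\qquad\gamma_t^2\le8W_t.\tag{6}$$
To see the second bound, note that $\rho_t^2\le2$ implies $\gamma_t^2\le2\gamma_t\le2W_t$. Otherwise $W_t\ge\rho_t^2/2\ge\gamma_t^2/8$.

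### B.1 Proof of Lemma 4.1

Fix $z\in Z$ and put $a_t=\|x_t-x_{t-1}\|$. We have $\bar x_t-\underline x_t=\frac{\gamma_t}{W_t}(x_t-x_{t-1})$. Smoothness and convexity of $f$, together with (6), give
$$W_tf(\bar x_t)-W_{t-1}f(\bar x_{t-1})-\gamma_tf(x)\le\gamma_t\langle\nabla f(\underline x_t),x_t-x\rangle+4L_fa_t^2.$$
Optimality of $x_t$ gives
$$\gamma_t\big[\langle\nabla f(\underline x_t),x_t-x\rangle+\phi(x_t,\hat y_t)-\phi(x,\hat y_t)\big]\le\tfrac{P_t}2\big[\|x-x_{t-1}\|^2-\|x-x_t\|^2-a_t^2\big].$$
Apply Lemma B.1 with $R=\gamma_tg$, $\tau=\mu_g\rho_{t-1}^2$ and the vectors $-\gamma_t\hat v_t$, $-\gamma_tv_t$. By concavity of $\phi(x_t,\cdot)$,
$$\gamma_t\big[\phi(x_t,y)-\phi(x_t,\hat y_t)+g(\hat y_t)-g(y)\big]\le\tfrac{\mu_g\rho_{t-1}^2}2\|y-y_{t-1}\|^2-\tfrac{\mu_g\rho_t^2}2\|y-y_t\|^2+e_t.$$
Add the three inequalities and sum over $t$. Since $P_t$ is nondecreasing, the terms in $\|x-x_t\|^2$ total at most $P_KD_X^2/2$. Jensen's inequality then yields
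$$W_K\big[\mathcal L(\bar x_K,y)-\mathcal L(x,\bar y_K)\big]\le\tfrac{P_K}2D_X^2+\tfrac{\mu_g\rho_0^2}2D_Y^2+\sum_{t=1}^K\Big(e_t-\frac{S_{t-1}}{2D_X^2}a_t^2\Big).$$
The last sum is at most $S_K$, and $P_KD_X^2/2\le4L_fD_X^2+S_K/2$. ∎

### B.2 Proof of Theorem 4.2

We have $\|v_t-\hat v_t\|^2\le2\psi(a_t)^2+2L_{yy}^2\|\hat y_t-y_{t-1}\|^2$. By (6), the second part contributes at most $\frac14\mu_g\rho_{t-1}^2\|\hat y_t-y_{t-1}\|^2$ to $e_t$, and the negative term of $e_t$ absorbs it. Put $E=8\psi(D_X/\sqrt K)^2/\mu_g$. Then (6) and (2) give
$$e_t\le4\psi(a_t)^2/\mu_g\le E\,(1+Ka_t^2/D_X^2).$$
Hence each increment of $S_t$ is at most $2EK$, and it is at most $E$ whenever $S_{t-1}\ge2EK$. At the last $t\le K$ with $S_{t-1}\le2EK$, we have $S_t\le4EK$. It follows that $S_K\le5EK$.

Next, $\log(1+\frac1{4\kappa})\ge\frac1{5\kappa}$. So $\rho_t\ge4\kappa$ for $t\ge\lceil5\kappa\log(4\kappa/\rho_0)\rceil$, and from then on $\rho_t$ grows by one per iteration. The hypothesis on $K$ gives $W_K\ge(\rho_K-\rho_0)^2\ge K^2/4$. Substitute both bounds into Lemma 4.1. The final claim follows from Lemma 3.1. ∎

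## C. General Analysis of Algorithm 2 (Inexact proximal method)

### C.1 Proof of Lemma 5.1

Lemma 3.1 gives $\psi(\sigma)\le\bar\Lambda\sigma$. By (2),
$$\|\nabla_y\phi(x,y)-\nabla_y\phi(x',y)\|\le\bar\Lambda(\|x-x'\|+\sigma).$$
The function $\phi(\cdot,y)-\phi(\cdot,y')$ is $2L_{xx}$-smooth. Over a step of length $\sigma$ it changes by at most $\psi(\sigma)\|y-y'\|$. Taking that step along its gradient gives
$$\|\nabla_x\phi(x,y)-\nabla_x\phi(x,y')\|\le\bar\Lambda\|y-y'\|+L_{xx}\sigma.$$
Each of $(L_f+L_{xx})/\beta$, $L_{yy}/\mu_g$ and $\bar\Lambda/\sqrt{\beta\mu_g}$ is at most $\kappa$. Therefore, in the norm dual to $\|\cdot\|_\circ$ and on the whole space,
$$\|F(z)-F(z')\|_*^2\le2\kappa^2\big(\sqrt\beta\|x-x'\|+\sqrt{\mu_g}\|y-y'\|+\sqrt\beta\sigma\big)^2\le6\kappa^2\big(\|z-z'\|_\circ^2+\beta\sigma^2\big).$$

Apply Lemma B.1 with $R=\eta R_t$, $\nu=\eta$ and $\tau=1$. Its last term is at most $\frac3{16}(\|\hat z^i-z^{i-1}\|_\circ^2+\beta\sigma^2)$, so
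$$\eta\big[\langle F(\hat z^i),\hat z^i-z\rangle+R_t(\hat z^i)-R_t(z)\big]\le\tfrac12\|z-z^{i-1}\|_\circ^2-\tfrac{1+\eta}2\|z-z^i\|_\circ^2+\eta\delta.$$
Let $\mathcal L_t(x,y)=\mathcal L(x,y)+\frac\beta2\|x-\hat x_t\|^2$ and $\hat z^i=(\hat x^i,\hat y^i)$. By convexity and concavity, the bracket is at least $\mathcal L_t(\hat x^i,y)-\mathcal L_t(x,\hat y^i)$. Multiply by $\theta_t(1+\eta)^{i-1}$ and sum over $i$. Since $\theta_t\sum_i\eta(1+\eta)^{i-1}=1$, Jensen's inequality gives
$$\mathcal L_t(\tilde x_t,y)-\mathcal L_t(x,\tilde y_t)\le\tfrac{\theta_t}2\|z-z^0\|_\circ^2-\tfrac{1+\theta_t}2\|z-z^{k_t}\|_\circ^2+\delta.$$
This is (4). ∎

### C.2 Proof of Theorem 5.2

The number of calls is at most $2k_1+2kN\le K$. Since $\log(1+\eta)\ge\frac1{5\kappa}$, we have $(1+\eta)^k\ge21$. Thus $\theta_t=\theta\le\frac1{20}$ for $t\ge2$. The choice of $k_1$ and the bound $\beta\ge L_{xx}/\kappa$ give $\theta_1\le\frac1{20}$ and $\theta_1\mu_gD_Y^2\le\beta D_X^2$. We use the standard relations $\alpha_t\le\frac2{t+1}$ and $\sum_{t\le N}\alpha_t^{-1}=\alpha_N^{-2}$.

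Fix $x'\in X$ and define
$$V_t=\max_{y\in Y}\big\{\mathcal L(\tilde x_t,y)+\tfrac{\mu_g}4\|y-y_t\|^2\big\}.$$
Since $\hat x_1\in X$, inequality (4) gives
$$V_1\le\mathcal L(x',\tilde y_1)+\tfrac32\beta D_X^2+\delta.\tag{7}$$

Let $t\ge2$. Taking $z=(\tilde x_t,\tilde y_t)$ in (4) shows that
$$\mu_g\|\tilde y_t-y_t\|^2\le\theta\beta\|\tilde x_t-\hat x_t\|^2+\theta\mu_g\|\tilde y_t-y_{t-1}\|^2+2\delta.$$
Combine this with
$$\|y-y_{t-1}\|^2\le3\big(\|y-y_t\|^2+\|y_t-\tilde y_t\|^2+\|\tilde y_t-y_{t-1}\|^2\big)$$
and substitute into (4). We have $\frac12-\theta\ge\frac14$, $\frac32\theta(1+\theta)\le\frac1{12}$ and $3\theta^2\le3\theta\le1$. Hence, for all $x\in X$,
$$V_t\le\mathcal L(x,\tilde y_t)+\tfrac{\mu_g}{12}\|\tilde y_t-y_{t-1}\|^2+\tfrac{(1+\theta)\beta}2\big[\|x-\hat x_t\|^2-\|x-x_t\|^2\big]+2\delta.$$
Choose $x=(1-\alpha_t)\tilde x_{t-1}+\alpha_tx'$. Then $x-\hat x_t=\alpha_t(x'-\check x_{t-1})$ and $x-x_t=\alpha_t(x'-\check x_t)$. Convexity in $x$ and $1-\alpha_t\ge\frac13$ give
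$$V_t\le(1-\alpha_t)V_{t-1}+\alpha_t\mathcal L(x',\tilde y_t)+\tfrac{(1+\theta)\beta\alpha_t^2}2\big[\|x'-\check x_{t-1}\|^2-\|x'-\check x_t\|^2\big]+2\delta.$$

Divide by $\alpha_t^2$, sum over $t\ge2$ and add (7). Note that $\check x_1=x_1\in X$ and $V_N\ge\max_y\mathcal L(\tilde x_N,y)$. By concavity in $y$,
$$\mathrm{Gap}(\bar z)\le\tfrac52\alpha_N^2\beta D_X^2+2N\delta\le12\beta D_X^2/N^2,$$
where we used $\kappa N^3\le K^3$. Finally, $N\ge K/(8k)\ge K/(136\kappa)$, and $\kappa^2\beta=\kappa(L_f+L_{xx})+100\Lambda_{K^3}^2/\mu_g$. ∎

## D. General Analysis of the lower bound

### D.1 Proof of Lemma 6.2

Fix three $C^\infty$ functions of one variable:

- a convex $G$ with $G=0$ on $(-\infty,1]$, $G''>0$ on $(1,8)$, and $G'=1$ on $[8,\infty)$;
- a cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$;
- a bump $\zeta$ with values in $[0,1]$, equal to $1$ on $[3,5]$ and to $0$ outside $[2,6]$.

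With $B=18\sup G''$ and an absolute constant $A$ chosen below, set
$$H(p,d,r)=\chi(r)p+G\big(30(d-4)-\chi(r)p\big)-B\zeta(d)\,r^2\chi(r)^2+A\big[G(d)-G(r)\big].$$

**Part (a) and convexity.** The function $G''$ has a positive minimum on $[2,6]$. So for large $A$, the function $AG-b\zeta$ is convex for every $b\in[0,9B]$. It vanishes on $[0,1]$, and is therefore nonnegative and nondecreasing on $[0,\infty)$. Thus $H$ is jointly convex in $(p,d)$ and nondecreasing in $d$, and $H\ge p$ for $r\le1$. Also $H(0,0,r)=-AG(r)\le0$. Since $\langle v(x),y\rangle$ is affine in $x$ and $d(x)$ is convex, $h(\cdot,y)$ is convex.

**Localization.** Put $\pi(y)=\chi(\|y\|)y$. Then $\|\pi\|\le3$, and the first two derivatives of $\pi$ have operator norms bounded independently of the dimension. Let $U(x,y)$ be the sum of the first two terms of $h$. Since $\|v(x)\|\le1+d(x)$, we have $|\langle v(x),\pi(y)\rangle|\le3+3d(x)$. Consequently,
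$$U=\langle v(x),\pi(y)\rangle\ \text{ if }d(x)\le3,\qquad U=30\,d(x)+\text{const}\ \text{ if }d(x)\ge5.\tag{8}$$
In particular, $U$ depends on $y$ only where $\|v(x)\|\le6$.

**Concavity.** The function $-AG(\|y\|)$ is concave. We check the Hessian of $h$ in $y$ on three regions.

- For $\|y\|\le2$, we have $\nabla_{yy}^2U=G''(\cdot)\,v(x)v(x)^\top$. By (8) this vanishes unless $3<d(x)<5$. In that range it is at most $2BI$, and the term containing $\zeta$ contributes $-2BI$. Outside that range the term containing $\zeta$ is still concave.
- For $\|y\|\ge3$, only $-AG(\|y\|)$ depends on $y$.
- For $2\le r=\|y\|\le3$, the Hessian of $U-B\zeta(d)\|\pi\|^2$ is bounded by an absolute constant independent of $A$. The Hessian of $G(\|y\|)$ has eigenvalues $G''(r)$ and $G'(r)/r$, which have a positive lower bound. A large $A$ makes the total negative semidefinite.

**Derivative bounds.** Where $d>0$, the gradient $\nabla d$ is locally Lipschitz and has norm one. Moreover $0\preceq\nabla^2d\preceq I/d$ almost everywhere, since $d$ is convex and $d^2/2$ is $1$-smooth. Where $d<1$, the function $h$ is affine in $x$ and smooth. Hence $\nabla h$ is locally Lipschitz.

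The bounds $0\le G'\le1$ and $\|\pi\|\le3$ show that $\nabla_xh$ is bounded. The part of $\nabla_yh$ that depends on $x$ vanishes for $d\ge6$. For $d\le6$ it has a bounded derivative in $x$, because $\|v\|\le7$ there. This proves both Lipschitz claims.

The Hessian $\nabla_{xx}^2h$ is zero for $d<1$, is bounded for $1\le d\le8$, and equals $(30+A)\nabla^2d$ for $d>8$. This gives the first Hessian bound. The $y$-Hessian of $U-B\zeta(d)\|\pi\|^2$ is bounded, and vanishes unless $d\in[2,6]$ or $\|y\|\in[2,3]$. The Hessian of $G(\|y\|)$ is at most a constant times $\omega(\|y\|)$. This gives the second bound. ∎

### D.2 Proof of Theorem 6.1

**Step 1: the instance.** Let $T=K+1$ and $s=D_X/(2\sqrt T)$. Take orthonormal families $u_1,\dots,u_T$ and $w_1,\dots,w_T$ in $\mathbb R^{2T}$, to be chosen in Step 3. Write $\xi_0=s$ and $\xi_j=\langle u_j,x\rangle$, and define
$$v(x)=\frac12\sum_{j=1}^T(\xi_{j-1}-\xi_j)w_j,\qquad\mathcal C=\{x:\ s\ge\xi_1\ge\dots\ge\xi_T\ge0\},\qquad d(x)=\mathrm{dist}(x,\mathcal C).$$
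The map $v$ is affine and $1$-Lipschitz. On $\mathcal C$ its coefficients are nonnegative and sum to at most $s/2$, so $\|v\|\le s/2$ there. Set
$$L'=\min\{L_{xx},M/s\},\qquad q=\sqrt{M/(L's)}\ge1,\qquad J=1+\lfloor\log_2q\rfloor,$$
$$a=Js,\qquad b=a\sqrt{L'/L_{yy}},\qquad\lambda=\Lambda_K/(8c_0).$$
The coupling is
$$\phi(x,y)=\frac\lambda J\sum_{j=0}^{J-1}4^jab\;H\Big(\frac{\langle v(x),y\rangle}{4^jab},\ \frac{d(x)}{2^ja},\ \frac{\|y\|}{2^jb}\Big).\tag{9}$$

**Step 2: Assumption 2.2 holds.** We first claim that $\Lambda(s)\le2J\sqrt{L'L_{yy}}$. If $L'=M/s$, this follows from $\log(1+t)\le t$. Otherwise it follows from $1+q\le4^J$. Since $\Lambda_K\le\Lambda(s)$, we obtain
$$4c_0\lambda/J\le\sqrt{L'L_{yy}}.\tag{10}$$

The $j$th summand in (9) equals $4^jab\,h_j\big(x/(2^ja),\,y/(2^jb)\big)$. Here $h_j$ is the function of Lemma 6.2(b) for the set $\mathcal C/(2^ja)$ and the map $x\mapsto v(2^jax)/(2^ja)$, which are admissible because $a\ge s$. So $\phi$ is convex-concave with a locally Lipschitz gradient.

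We have $\sum_{j\ge0}\omega(t/2^j)\le2$ for every $t$. Lemma 6.2(b) and (10) therefore bound the four constants of $\phi$ as follows:

- smoothness in $x$ by $2c_0\frac\lambda J\frac ba\le L'\le L_{xx}$;
- smoothness in $y$ by $4c_0\frac\lambda J\frac ab\le L_{yy}$;
- the cross constant by $c_0\lambda\le L_{xy}$;
- the Lipschitz constant in $x$ by $c_0\frac\lambda J2^Jb\le\frac14L's\,J2^J\le L'sq^2=M$, using $J2^J\le4^J\le4q^2$.

**Step 3: each call reveals one link.** Let $\Pi_k$ be the orthogonal projection that removes the components along $u_k,\dots,u_T$, and put $\phi_k(x,y)=\phi(\Pi_kx,y)$. The vector $v(\Pi_kx)$ is determined by $\xi_1,\dots,\xi_{k-1}$ and $w_1,\dots,w_k$. The number $d(\Pi_kx)$ is the distance in $\mathbb R^T$ from $(\xi_1,\dots,\xi_{k-1},0,\dots,0)$ to a fixed set. So $\phi_k$ is determined by $u_1,\dots,u_{k-1}$ and $w_1,\dots,w_k$.

Suppose a call $(x,y,\tau)$ satisfies $x\perp u_j$ and $y\perp w_j$ for all $j\ge k$. We claim that $\phi$ and $\phi_k$ give the same answer.

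First, $\phi(x,\cdot)=\phi_k(x,\cdot)$. This covers the value, the dual gradient and (O3).

Next, $\Pi_k\mathcal C\subset\mathcal C$, so $d(\Pi_kx')\le d(x')$ for all $x'$. The condition on $y$ gives $\langle v(\Pi_kx'),y\rangle=\langle v(x'),y\rangle$. Since $H$ is nondecreasing in $d$,
$$\phi_k(x',y)\le\phi(x',y)\quad\text{for all }x',\qquad\text{with equality on the range of }\Pi_k.$$
Both functions are differentiable and they touch at $x$, so their primal gradients agree there.

Finally, $\Pi_k$ maps the ball $X$ into itself and does not increase the objective of (O2), for either function. It strictly decreases the norm of any point outside its range. Both least-norm minimizers therefore lie in that range, where the two objectives coincide. This proves the claim.

We may assume that the method makes exactly $K$ calls, and we regard its output as call number $T$. When call $k$ is submitted, choose a unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to the primal vectors of calls $1,\dots,k$. Choose $w_k$ in the same way on the dual side. Each choice has at most $2k-1<2T$ linear constraints, so it is possible. Answer the call using $\phi_k$. By the claim, all answers are correct for the final coupling (9). The output satisfies $\langle u_T,\bar x\rangle=0$.

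**Step 4: the gap.** The point $x^\circ=s\sum_ju_j$ lies in $X\cap\mathcal C$, and $v(x^\circ)=0$. Lemma 6.2(a) gives $\mathcal L(x^\circ,y)\le0$ for all $y$. Let
$$r=\frac{\lambda s}{2\mu_g\sqrt T}=\frac{\lambda D_X}{4\mu_gT},\qquad y^\circ=\frac r{\sqrt T}\sum_{j=1}^Tw_j.$$
The second hypothesis on $K$ gives $r\le D_Y/2$, so $y^\circ\in Y$. By (10) and $T\ge\kappa^2$,
$$r\le\frac{Js\sqrt{L'L_{yy}}}{\mu_g\sqrt T}=b\,\frac{L_{yy}}{\mu_g\sqrt T}\le b.$$
Thus the bound $H\ge p$ applies to every summand of (9) at $y^\circ$. Since $\langle u_T,\bar x\rangle=0$, the coefficients of $v(\bar x)$ sum to $s/2$, and
$$\phi(\bar x,y^\circ)\ge\lambda\langle v(\bar x),y^\circ\rangle=\frac{\lambda rs}{2\sqrt T}=\mu_gr^2.$$
Using $T\le2K$, we conclude that
$$\mathrm{Gap}(\bar z)\ge\mathcal L(\bar x,y^\circ)-\mathcal L(x^\circ,\bar y)\ge\frac{\mu_gr^2}2=\frac{\lambda^2D_X^2}{32\mu_gT^2}\ge\frac{\Lambda_K^2D_X^2}{2^{13}c_0^2\,\mu_gK^2}.\qquad∎$$

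### D.3 Proof of Corollary 6.3

For $L_{xy}=\infty$ we have $\Lambda_K\to\infty$ and $\Lambda_K/K\to0$. So for all large $K$, the conditions on $K$ in Theorems 4.2 and 6.1 hold, and the coupling term dominates in Theorem 4.2. When $L_{xx}<\infty$, the same is true of Theorem 5.2, and $\Lambda_{K^3}\le4\Lambda_K$ for large $K$.

Hence the optimal worst-case gap after $K$ calls is within absolute factors of $\Lambda_K^2D_X^2/(\mu_gK^2)$ for all large $K$. Insert the expressions for $\Lambda_K$ from Section 4.1 and solve for $K$. ∎
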